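# A Sampling Theorem for the Wideband Signal Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how densely a wideband signal subspace must be sampled in frequency. The array response consists of finitely many paths with arbitrary real delays, and the receiver knows only that it is time-limited to an interval of length $\tau$. We show that the critical density is exactly $\tau+\mu$ bins per hertz, where $\mu$ is the infimal length of a complete bank of filters that blocks the sources. Above this density, the projection matrices at the bins determine the projection matrix at all frequencies. Below it, every regular grid has an exact alias, and no other placement of the bins is stable. The main tool is an extension of Forney's index sum theorem to incommensurate delays, for which minimal bases need not exist. For $K$ sources, the critical density is at most $(K+1)\tau$, and this bound is sharp. We compute it for the uniform linear array (ULA) and for a T-shaped array, where it agrees with the count of unknowns only on the Rauzy gasket.

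## I. Introduction

A wideband array receiver usually splits its band into bins and estimates one signal subspace per bin [1]. Selva [2] pointed out that these subspaces are samples of one analytic function, the projection matrix $P(f)$, because the array response $A(f)$ is time-limited to the array diameter $\tau$. His method fits a polynomial to the samples. It needs more bins than the polynomial order, and the order is found numerically.

This raises a prior question that does not seem to have been asked: what is the Nyquist rate of a subspace? The usual sampling theorem gives the density $\tau$ for $A(f)$. However, a bin delivers only the column space of $A(f)$, so an unknown matrix factor is lost at each bin. Nor does the theorem apply to $P(f)$, which involves a matrix inverse and is generally not time-limited.

The closest results concern discrete-time channels. There, the signal subspace has a polynomial basis and is described by Forney's minimal indices [3]. Such indices govern uniqueness in rational interpolation [4] and blind identification [5]. For one source and two channels of $L$ taps, Mulleti, Lee and Eldar [6] show that $2L-1$ frequency samples are necessary and sufficient. For one source and $M$ channels in a generic $L$-dimensional subspace, Li, Lee and Bresler [7] obtain the condition $R(M-1)\ge ML-1$ on the number $R$ of samples.

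The delays in a sensor array, however, are almost always incommensurate. The polynomial theory then does not apply, since there may be no minimal basis. Rounding the delays does not help, since the answer turns out to be discontinuous in them.

The purpose of this paper is to find the critical density for any number of sources, any geometry and any real delays. Sufficiency follows from the cross-relation idea of [8]. The main contributions are the two converses and the index sum theorem on which they rest. Their proofs borrow the scheme of the geometry of numbers over function fields [9], [10], the averaged dimension count used for group algebras [11], and Landau's density argument [12].

### A. Notation and main symbols

- $z^t\equiv e^{-j2\pi tf}$ is the response of a delay $t\in\mathbb R$.
- $\mathcal E$ is the ring of finite sums $\sum_t x_tz^t$ with complex coefficients, and $\mathcal F$ is its field of fractions.
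- For a nonzero vector $b$ over $\mathcal E$, $t_-(b)$ and $t_+(b)$ are the earliest and latest delays in its entries, and $\operatorname{len}b\equiv t_+(b)-t_-(b)$. For a nonzero scalar $x\in\mathcal E$, we have $t_\pm(xb)=t_\pm(x)+t_\pm(b)$.
- $b_1\wedge\dots\wedge b_n$ is the vector of maximal minors of $[b_1,\dots,b_n]$.
- $\mathcal W^\circ\equiv\{h:h^Tb=0\text{ for all }b\in\mathcal W\}$, for a subspace $\mathcal W\subset\mathcal F^M$.
- $\mathcal B_\tau$ consists of the Fourier transforms of the functions in $L^2([-\tau/2,\tau/2];\mathbb C^M)$.
- $|J|$ is the measure of a set $J$, and $P^\perp\equiv I_M-P$.
- $C$ and $c$ are positive constants that may change from line to line.

## II. Counting argument, outline of the results, and paper organization

Consider $M$ sensors and $K$ sources, and suppose that a time-limited vector $b(f)$ lies in the signal subspace at every bin. We want to conclude that it does so at every frequency.

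Let $h(f)$ be a blocking filter, i.e., $h^TA\equiv0$. The scalar $h^Tb$ vanishes at the bins and has duration at most $\tau+\operatorname{len}h$. So it is zero if the bin density exceeds that number. If this holds for $M-K$ independent blocking filters, the conclusion follows.

This argument looks wasteful, because it treats each filter separately, while each bin supplies $M-K$ equations. We will show that nothing is wasted. The reason is a conservation law: the optimal lengths of the blocking filters add up to a degree that can be read from the minors of $A$. Discarding the longest filter therefore leaves enough time-limited solutions to build an alias.

Sec. III gives the signal model, Sec. IV the sampling theorems, and Sec. V the conservation law. Sec. VI applies them to several arrays. The longer proofs are in the appendices.

## III. Signal model for subspace sampling

Let $1\le K<M$ and $\tau>0$. We call an $M\times K$ matrix function *admissible* if its entries are Fourier transforms of finite complex measures on $[-\tau/2,\tau/2]$ and it has rank $K$ at some frequency. Its rank is then $K$ except at isolated frequencies. We call it *specular* if, in addition, its entries lie in $\mathcal E$.

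We assume that the true response $A=[a_1,\dots,a_K]$ is specular. This covers plane and spherical waves on any array, with constant sensor gains and finitely many reflections. A *bin* is a real frequency $f_r$ at which $A$ has rank $K$. The data are the values at the bins of

$$P(f)=A(f)\big(A(f)^HA(f)\big)^{-1}A(f)^H,$$

which are the large-sample limits of the estimates $\widehat P_0(f_r)$ in [2].

As in the general model of [2], the receiver knows only that the response is admissible. A calibrated array with a known plane-wave model poses a different problem, in which one bin may suffice.

For an $n$-dimensional subspace $\mathcal W\subset\mathcal F^M$, define its *indices* $\lambda_1\le\dots\le\lambda_n$ by

$$\lambda_i(\mathcal W)\equiv\inf\{\ell:\ \mathcal W\cap\mathcal E^M\text{ has } i\ \mathcal F\text{-independent vectors of length}\le\ell\}.$$

For any $\epsilon>0$, choosing one vector at a time gives a basis with lengths at most $\lambda_i+\epsilon$.

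Let $\mathcal V$ be the $\mathcal F$-span of $a_1,\dots,a_K$. The blocking filters are the elements of $\mathcal V^\circ\cap\mathcal E^M$, and the *blocking length* is

$$\mu\equiv\lambda_{M-K}(\mathcal V^\circ).$$

## IV. Critical density of the frequency bins

We begin with a regular grid.

**Theorem 1.** *Let the bins be $f_r=f_0+r/D$, $r\in\mathbb Z$, with $D>0$.*

*(a) If $D>\tau+\mu$, every admissible response with the same column space as $A$ at each bin has the same projection matrix function as $A$.*

*(b) If $D<\tau+\mu$, there is a specular response with the same column space as $A$ at each bin, whose projection matrix differs from $P(f)$ except at isolated frequencies.*

To prove (a), take $M-K$ independent blocking filters $h_i$ of length less than $D-\tau$. Let $b$ be a column of the competing response. Then $h_i^Tb$ is the Fourier transform of a measure supported in an interval shorter than $D$. Its samples at the bins are the Fourier coefficients, for period $D$, of a modulated version of that measure. They vanish, so $h_i^Tb\equiv0$. Outside a discrete set of frequencies, these $M-K$ equations define the column space of $A(f)$, and (a) follows. Part (b) is proved in App. B.

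In practice the band is finite and the bins may be placed freely. The same density is critical in that case.

**Theorem 2.** *Fix $\eta>0$, and let $I$ denote a band of width $B$.*

*(a) For each $\epsilon>0$ there are $C$ and $B_0$ with the following property. If $B\ge B_0$, there are $R\le(\tau+\mu+\eta)B$ regularly spaced bins, covering $I$ and a fixed margin around it, such that for all $b\in\mathcal B_\tau$,*

$$\int_I\|P^\perp(f)b(f)\|^2df\le C\sum_{r=1}^R\|P^\perp(f_r)b(f_r)\|^2+\epsilon\|b\|_{L^2}^2.\tag{1}$$

*(b) There are $c>0$ and $B_0$ with the following property. If $B\ge B_0$, then for any $R\le(\tau+\mu-\eta)B$ bins, placed anywhere, some nonzero $b\in\mathcal B_\tau$ satisfies*

$$P^\perp(f_r)b(f_r)=0\ \text{ for all }r,\qquad\int_I\|P^\perp(f)b(f)\|^2df\ge c\|b\|_{L^2}^2.$$

The proof is in App. C. The sum in (1) is the incoherent MUSIC null spectrum, with an arbitrary time-limited vector in place of the steering vector. Below the critical density, this cost vanishes for a vector that has a fixed fraction of its energy in the noise subspace.

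## V. Assessment of the blocking length

Let $\Gamma\subset\mathbb R$ be a finitely generated group containing the delays of a basis of $\mathcal W$. The sums with delays in $\Gamma$ form a Laurent polynomial ring $\mathcal E_\Gamma$, which has unique factorization. Divide the wedge product of the basis by the greatest common divisor of its entries, call the result $\omega_{\mathcal W}$, and define

$$\deg\mathcal W\equiv\operatorname{len}\omega_{\mathcal W}.$$

The zero subspace has degree zero.

The choice of $\Gamma$ is immaterial. To see this, split a vector of $\mathcal W\cap\mathcal E^M$ according to the cosets of $\Gamma$ in which its delays lie. Since $\mathcal W$ is defined by linear equations over $\mathcal E_\Gamma$, each piece lies in $\mathcal W$. Each piece is also a delayed vector of $\mathcal E_\Gamma^M$, no longer than the whole. Hence the indices can be computed within $\mathcal E_\Gamma$. The same splitting, applied to the line through $\omega_{\mathcal W}$, shows that

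$$x\in\mathcal F\text{ and }x\,\omega_{\mathcal W}\text{ has entries in }\mathcal E\quad\Longrightarrow\quad x\in\mathcal E.\tag{2}$$

So $\deg\mathcal W$ is the least length of a nonzero vector over $\mathcal E$ on that line. For any basis $w_i\in\mathcal E^M$ of $\mathcal W$, we therefore have

$$\deg\mathcal W^\circ=\deg\mathcal W\le\sum_i\operatorname{len}w_i.\tag{3}$$

The equality holds because the maximal minors of $\mathcal W^\circ$ are proportional to the signed complementary minors of $\mathcal W$.

In App. A, we prove that the inequality in (3) can be made arbitrarily tight.

**Theorem 3.** *Every subspace $\mathcal W\subset\mathcal F^M$ satisfies $\sum_i\lambda_i(\mathcal W)=\deg\mathcal W$. In particular, $\mathcal W$ and $\mathcal W^\circ$ have the same index sum.*

For commensurate delays, this is Forney's theorem [3]. Since each column of $A$ has length at most $\tau$, it gives

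$$\tau+\frac{\deg\mathcal V}{M-K}\ \le\ \tau+\mu\ \le\ \tau+\deg\mathcal V\ \le\ (K+1)\tau.\tag{4}$$

The left-hand side is the density predicted by counting unknowns. A vector $b$ has $M\tau$ degrees of freedom per hertz, of which $K\tau-\deg\mathcal V$ lie in $\mathcal V$, and each bin gives $M-K$ equations. By Theorem 3, this prediction is correct exactly when all the indices of $\mathcal V^\circ$ are equal.

Theorem 3 depends on the response being specular. Take one source with response $[1,z^\tau,g]^T$, where $g$ is the transform of $e^{-t^2}$ restricted to $[0,\tau]$. Suppose that a blocking filter consists of measures supported in $[0,\ell]$, with $\ell<\tau$. The convolution of its third component with the full Gaussian then vanishes on $(\ell,\tau)$, and hence everywhere by analyticity. So that component is zero, and the other two are zero as well. Both blocking indices thus equal $\tau$, and their sum is twice the length of the response.

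## VI. Application to specific arrays

In this section $[A]_{m,k}=z^{\tau_{m,k}}$. For a linear array, $\tau_{m,k}=x_m\gamma_k$. Here $x_1<\dots<x_M$ are the sensor positions, measured as delays in $[-\tau/2,\tau/2]$, and the $\gamma_k\in[-1,1]$ are the distinct sines of the angles of arrival.

### A. One source

Order the sensors by arrival time. Each consecutive pair gives a delay-and-subtract blocking filter whose length is the gap between the two arrivals. These filters are independent, and their lengths add up to $\deg\mathcal V$. By Theorem 3, the gaps are the indices. So $\mu$ is the largest gap between consecutive arrivals.

### B. Uniform linear array

Let the spacing be $d$, so that $\tau=(M-1)d$. A vector $h$ is a blocking filter if and only if

$$\sum_m[h]_mX^{m-1}=u(X)\prod_{k=1}^K(X-z^{d\gamma_k})$$

for some $u\in\mathcal E[X]$. View both sides as sums of delays with coefficients in $\mathbb C[X]$. Lengths add under multiplication, so $\operatorname{len}h=\operatorname{len}u+d\sum_k|\gamma_k|$. The choices $u=1,X,\dots,X^{M-K-1}$ attain the minimum. Hence

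$$\tau+\mu=d\Big(M-1+\sum_{k=1}^K|\gamma_k|\Big).$$

For $K\ll M$, this is barely above the Nyquist density of $A$ itself, and about half the density $2\tau$ of $AA^H$. For example, take 32 microphones spaced 4 cm apart in air, and three sources. Any bin spacing below 252 Hz determines the subspace for all directions of arrival, whereas $1/(2\tau)\approx138$ Hz.

### C. Arbitrary linear array

Every $K\times K$ minor of $A$ is nonzero, because by the strict rearrangement inequality its latest delay occurs only once. The signed minors of $K+1$ consecutive rows form a blocking filter. The $M-K$ filters obtained this way have staggered supports and are therefore independent. Thus

$$\mu\le K\max_m(x_{m+K}-x_m).$$

If no gap between sensors exceeds $d$, the critical density is at most $\tau+K^2d$.

### D. Sharpness of the general bound

Suppose that the delays $\tau_{m,k}$ are rationally independent, as they are for almost all positions and directions. The entries of $A$ are then independent variables. Its maximal minors are distinct irreducible polynomials, or units if $K=1$, so they are coprime. Therefore

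$$\deg\mathcal V=\max_\iota\sum_k\tau_{\iota(k),k}-\min_\iota\sum_k\tau_{\iota(k),k},\tag{5}$$

where $\iota$ ranges over the one-to-one assignments of sources to sensors.

For $M=K+1$, we have $\mu=\deg\mathcal V$. Place $\lceil K/2\rceil$ sensors near $\tau/2$ and the rest near $-\tau/2$. Place $\lceil K/2\rceil$ sources near $\gamma=1$ and the rest near $\gamma=-1$. Then (5) approaches $K\tau$, so the bound $(K+1)\tau$ is sharp even for plane waves on a linear array.

Formula (5) also shows that the critical density is discontinuous. For a three-sensor ULA with $\gamma=\pm1$ it is $2\tau$, but after almost every small perturbation it is close to $3\tau$.

### E. A T-shaped array

Place four sensors at $(0,0)$, $(-\alpha_1,0)$, $(\alpha_2,0)$ and $(0,\alpha_3)$, with rationally independent $\alpha_i>0$. Let two waves travel along the axes. Up to a delay of each column,

$$a_1=[1,z^{-\alpha_1},z^{\alpha_2},1]^T,\qquad a_2=[1,1,1,z^{\alpha_3}]^T.$$

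Put $\sigma\equiv\alpha_1+\alpha_2+\alpha_3$. Repeatedly subtract the smallest of the three numbers $\alpha_i$ from the other two, and let $\sigma_\infty$ be the limit of their sum. We claim that

$$\mu=\frac{\sigma+\sigma_\infty}{2}.\tag{6}$$

The minors of $A$ include $1-z^{\alpha_2}$ and $z^{\alpha_3}-1$, so they are coprime. Their delays extend from $-\alpha_1$ to $\alpha_2+\alpha_3$. Hence $\deg\mathcal V=\sigma$, and Theorem 3 gives $\mu=\sigma-\ell(\alpha)$, where $\ell(\alpha)\equiv\lambda_1(\mathcal V^\circ)$.

For a filter $[h_0,h_1,h_2,h_3]^T$, put $y_1=-z^{-\alpha_1}h_1$, $y_2=h_2$ and $y_3=-h_3$. Eliminating $h_0$ from the two blocking equations leaves

$$\sum_{i=1}^3y_i(1-z^{\alpha_i})=0.\tag{7}$$

If $h$ has delays in $[0,\ell]$, then so do $h_3z^{\alpha_3}$ and $h_1z^{-\alpha_1}+h_2z^{\alpha_2}$. In the last sum, the first term has no delay above $\ell$ and the second none below $0$. So each $y_i$ has delays in $[0,\ell-\alpha_i]$. Conversely, these conditions on the $y_i$ place $h$ in $[0,\ell]$. By (7), any two of the three conditions imply the third.

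The problem is now symmetric, so suppose that $\alpha_1$ is the smallest, and let $\alpha'=(\alpha_1,\alpha_2-\alpha_1,\alpha_3-\alpha_1)$. Replacing $y_1$ by $y_1+z^{\alpha_2'}y_2+z^{\alpha_3'}y_3$ maps the solutions of (7) for $\alpha$ bijectively onto those for $\alpha'$. The conditions on $y_2$ and $y_3$ are unchanged if $\ell$ becomes $\ell-\alpha_1$. Thus $\ell(\alpha)=\alpha_1+\ell(\alpha')$, and $\sigma-2\ell(\alpha)$ is invariant under the iteration.

The subtracted amounts are summable, so some coordinate tends to zero. If only one did, it would eventually always be the smallest and would stay constant. So two coordinates tend to zero, say $\alpha_1$ and $\alpha_2$. The solution $y=(1-z^{\alpha_2},\,z^{\alpha_1}-1,\,0)$ gives $\ell(\alpha)\le\alpha_1+\alpha_2\to0$. The invariant therefore equals $\sigma_\infty$, which proves (6).

The same recursion is known from circle percolation [13] and discrete planes [14]. In the variables $\beta_i=\sigma-2\alpha_i$, it subtracts the two smaller coordinates from the largest. The $\beta_i$ decrease to a permutation of $(\sigma_\infty,\sigma_\infty,-\sigma_\infty)$. So $\sigma_\infty=0$ exactly when they stay nonnegative forever, i.e., when $\beta/\sigma$ lies in the Rauzy gasket. This subset of the two-dimensional simplex has Hausdorff dimension less than two [15]. Only there does the count of unknowns in (4) give the critical density.

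An example is $\alpha=(1,1+\rho,1+\rho+\rho^2)$ with $\rho+\rho^2+\rho^3=1$, which each step permutes and scales by $\rho$. Both indices then equal $\sigma/2$. This number is not in the group generated by the $\alpha_i$, so by the splitting in Sec. V no filter attains it. Thus no minimal basis exists.

## VII. Conclusions

We have shown that a specular wideband signal subspace has critical sampling density $\tau+\mu$, both for uniqueness on regular grids and for stability with arbitrary bins. The lower bound applies to any method that relies only on the time limitation of the response. It follows from an index sum theorem that holds for arbitrary real delays, even when minimal bases do not exist. We have not treated the boundary case $D=\tau+\mu$. The constants in Theorem 2 depend on $A$ and are not explicit, so that theorem describes the limit of large $B\tau$.

## Appendix A. Derivation of the index sum formula

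### A. Dimension count

Enlarge $\Gamma$, if necessary, so that it has a $\mathbb Z$-basis $g_0,\dots,g_q$ with $g_0>0$ and $q\ge1$. It is then dense in $\mathbb R$. Define

$$\Gamma_N\equiv\Big\{\sum_{i=0}^qk_ig_i:\ k_i\in\mathbb Z,\ |k_1|,\dots,|k_q|\le N\Big\},\qquad\nu_N\equiv\frac{(2N+1)^q}{g_0}.$$

For a bounded interval $J$, let $\mathcal E(J,N)$ be the complex vector space of sums with delays in $J\cap\Gamma_N$. We use three facts as $N\to\infty$.

- **(F1)** $\dim\mathcal E(J,N)=(|J|+o(1))\nu_N$. This holds because the multiples of $g_1$ are equidistributed modulo $g_0$, uniformly over intervals. Changing $N$ by a constant does not affect the estimate.
- **(F2)** Multiplication or exact division by a fixed nonzero element of $\mathcal E_\Gamma$ increases $N$ by at most a constant. This holds because the extreme exponents of each variable $z^{g_i}$ add under multiplication.
- **(F3)** The multiples of a fixed nonzero $x\in\mathcal E_\Gamma$ have codimension at most $(\operatorname{len}x+o(1))\nu_N$ in $\mathcal E(J,N)$. If $|J|\le\operatorname{len}x$, this follows from (F1). Otherwise, they include $x\,\mathcal E(J',N-C)$ for an interval $J'$ of length $|J|-\operatorname{len}x$.

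### B. Existence of one short vector

On the fraction field $\mathcal F_\Gamma$ of $\mathcal E_\Gamma$, consider the valuations determined by

$$v_-(x)=t_-(x),\qquad v_+(x)=-t_+(x),\qquad v_p(x)=\operatorname{len}p\cdot\operatorname{ord}_p(x),$$

where $p$ runs over the primes of $\mathcal E_\Gamma$ up to units. Since lengths add, they satisfy the product formula

$$\sum_vv(x)=0,\qquad x\ne0.\tag{8}$$

Let $O_v\equiv\{x:v(x)\ge0\}$, so that $\bigcap_pO_{v_p}=\mathcal E_\Gamma$. The valuation of a vector is the least valuation of its entries. We abbreviate the subscript $v_+$ to $+$.

**Lemma 1.** *Let $G_v$ be invertible $n\times n$ matrices over $\mathcal F_\Gamma$, with $G_vO_v^n=O_v^n$ for all but finitely many $v$. If $\sum_vv(\det G_v)<0$, then some $y\neq0$ lies in every $G_vO_v^n$.*

*Proof.* By (8), we may multiply all the $G_v$ by one nonzero scalar. So we may assume that $G_v$ has entries in $O_v$ for every $v\ne v_+$. Choose $T>0$ in $\Gamma$ such that $z^{-T}G_+$ has entries in $O_+$. We look for $y$ in $\mathcal E([0,T],N)^n$, which has dimension $(nT+o(1))\nu_N$.

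A matrix over $O_v$ can be diagonalized by invertible row and column operations over $O_v$, by pivoting on an entry of least valuation. Hence, for $v\ne v_+$, the requirement $y\in G_vO_v^n$ consists of $n$ conditions

$$u_i^Ty\in d_iO_v,\qquad u_i\in O_v^n,\quad d_i\in O_v,\quad\sum_iv(d_i)=v(\det G_v).$$

For $v_+$, the same holds with $z^{-T}y$ and $z^{-T}G_+$ in place of $y$ and $G_+$. The sum of the $v_+(d_i)$ is then $v_+(\det G_+)+nT$.

After multiplying by a unit of $O_v$, we may assume that $u_i\in\mathcal E_\Gamma^n$. Each condition then has codimension at most $(v(d_i)+o(1))\nu_N$:

- For $v_p$, it asks that $u_i^Ty$ be divisible by a power of $p$ of length $v(d_i)$. We apply (F2) and (F3).
- For $v_-$, the sum $u_i^Ty$ has no negative delays, and the condition cancels its coefficients in $[0,v(d_i))$. We apply (F1) and (F2).
- For $v_+$, the sum $z^{-T}u_i^Ty$ has no positive delays, and the condition cancels its coefficients in $(-v(d_i),0]$. The same count applies.

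Only finitely many conditions are nontrivial. Their total codimension is at most

$$\Big(nT+\sum_vv(\det G_v)+o(1)\Big)\nu_N,$$

which is less than the available dimension for large $N$. ∎

### C. Proof of Theorem 3

The inequality $\deg\mathcal W\le\sum_i\lambda_i$ follows from (3). For the reverse inequality, let the columns of $W\in\mathcal E_\Gamma^{M\times n}$ be a basis of $\mathcal W$.

For each $v$, choose an $n\times n$ submatrix of $W$ whose determinant has least valuation, and let $G_v$ be its inverse. By Cramer's rule, $WG_v$ has entries in $O_v$, and it contains an identity block. Therefore

$$y\in G_vO_v^n\iff v(Wy)\ge0.$$

For all but finitely many primes, the chosen determinant is a unit of $O_v$, so $G_vO_v^n=O_v^n$. By (8) and the coprimality of the entries of $\omega_{\mathcal W}$,

$$\sum_vv(\det G_v)=-\sum_vv(\omega_{\mathcal W})=\deg\mathcal W.$$

The nonzero vectors $y$ with $Wy\in\mathcal E_\Gamma^M$ and $\operatorname{len}Wy<\lambda_i$ span a space of dimension at most $i-1$. These spaces are nested. So there is a chain $0=Y_0\subset\dots\subset Y_n=\mathcal F_\Gamma^n$, with $\dim Y_i=i$, such that the $i$th of them lies in $Y_{i-1}$.

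We may assume that the first $i$ columns of $G_+$ span $Y_i$ for every $i$. To arrange this, write $G_+$ in a basis adapted to the chain and triangularize it by column operations over $O_+$. This leaves $G_+O_+^n$ and $v_+(\det G_+)$ unchanged.

Suppose that $\sum_i\lambda_i>\deg\mathcal W$. Since $\Gamma$ is dense, it contains $\ell_1\le\dots\le\ell_n$ with $\ell_i<\lambda_i$ and $\sum_i\ell_i>\deg\mathcal W$. Replace $G_+$ by $G_+\operatorname{diag}(z^{\ell_1},\dots,z^{\ell_n})$. The sum in Lemma 1 becomes $\deg\mathcal W-\sum_i\ell_i<0$, so the lemma provides a vector $y\ne0$.

Let $i$ be such that $y\in Y_i\setminus Y_{i-1}$. The conditions at the primes give $Wy\in\mathcal E_\Gamma^M$, and the condition at $v_-$ gives $t_-(Wy)\ge0$. At $v_+$, only the first $i$ columns occur in $y$, so $t_+(Wy)\le\ell_i$. Thus $\operatorname{len}Wy<\lambda_i$, which forces $y\in Y_{i-1}$. This is a contradiction. ∎

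## Appendix B. Construction of an exact alias

Given a subspace $\mathcal U\supset\mathcal V$ of dimension $K+1$, define a linear form $\varphi$ on $\mathcal U$ by

$$a_1\wedge\dots\wedge a_K\wedge b=\varphi(b)\,\omega_{\mathcal U}.\tag{9}$$

Its kernel is $\mathcal V$. By (2), it maps $\mathcal U\cap\mathcal E^M$ into $\mathcal E$. If $\varphi(b)$ vanishes at a bin, then $b$ lies in the column space of $A$ at that bin.

**Lemma 2.** *For each $\theta<\tau+\mu$, there is such a subspace $\mathcal U$ with the following property. Let $\Gamma$ be as in App. A and contain a certain finite set of delays. For any open interval $J$ of length $\tau$, the space $X_N\equiv\mathcal U\cap\mathcal E(J,N)^M$ satisfies*

$$\dim_{\mathbb C}\varphi(X_N)\ge\theta\nu_N\quad\text{for all large }N.$$

*Proof.* Fix $\epsilon>0$. By Theorem 3, the first $M-K-1$ indices of $\mathcal V^\circ$ add up to $\deg\mathcal V-\mu$. So there are $M-K-1$ independent blocking filters of total length at most $\deg\mathcal V-\mu+\epsilon$. Let $\mathcal U$ be their annihilator. By (3) and Theorem 3, it has a basis $u_1,\dots,u_{K+1}$ with

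$$\sum_i\operatorname{len}u_i\le\deg\mathcal V-\mu+2\epsilon.$$

Also take a basis $w_1,\dots,w_K$ of $\mathcal V$ with $\operatorname{len}w_i\le\lambda_i(\mathcal V)+\epsilon$. Let $\Gamma$ contain the delays of $A$, of both bases, and of $\omega_{\mathcal U}$ and $\omega_{\mathcal V}$.

The space $X_N$ contains every sum $\sum_iy_iu_i$ with $y_i\in\mathcal E(J_i,N-C)$, for suitable intervals $J_i$ of length $\max(0,\tau-\operatorname{len}u_i)$. Hence

$$\dim X_N\ge\big((K+1)\tau-\deg\mathcal V+\mu-2\epsilon-o(1)\big)\nu_N.\tag{10}$$

Next, let $b\in X_N\cap\mathcal V$. By (2), replacing $w_i$ by $b$ in $w_1\wedge\dots\wedge w_K$ gives $y_i\,\omega_{\mathcal V}$ for some $y_i\in\mathcal E_\Gamma$. The map $b\mapsto(y_1,\dots,y_K)$ is linear, and it is injective by Cramer's rule. By (F2), the delays of $y_i$ lie in $\Gamma_{N+C}$. They also lie in an interval independent of $b$, whose length can be taken as $\tau-\lambda_i(\mathcal V)+K\epsilon$, because

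$$\tau+\sum_{k\ne i}\operatorname{len}w_k-\deg\mathcal V\le\tau-\lambda_i(\mathcal V)+K\epsilon.$$

This length is positive, since $\lambda_i(\mathcal V)\le\tau$. Adding over $i$ and using Theorem 3, we get

$$\dim(X_N\cap\mathcal V)\le\big(K\tau-\deg\mathcal V+K^2\epsilon+o(1)\big)\nu_N.\tag{11}$$

Subtracting (11) from (10) proves the lemma if $(K^2+2)\epsilon<\tau+\mu-\theta$. ∎

*Proof of Theorem 1(b).* Choose $D<\theta<\tau+\mu$, and apply Lemma 2 with $J=(-\tau/2,\tau/2)$ and $D\in\Gamma$. The sum

$$S\equiv1-e^{j2\pi Df_0}z^D$$

has length $D$ and vanishes at every bin.

By (F2), $\varphi(X_N)$ lies in $\mathcal E(J',N+C)$ for a fixed bounded interval $J'$. By (F3), the multiples of $S$ have codimension at most $(D+o(1))\nu_N$ in that space. So, for large $N$, there is $b\in X_N$ such that $\varphi(b)$ is a nonzero multiple of $S$.

At each bin we then have $b(f_r)=A(f_r)y_r$ for some $y_r\in\mathbb C^K$. Choose $\kappa\neq0$ with $1+\kappa[y_r]_1\ne0$ for all $r$, which excludes only countably many values. The response

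$$\widetilde A\equiv[a_1+\kappa b,\,a_2,\dots,a_K]$$

is specular and has the same column space as $A$ at every bin. The wedge product (9) is not identically zero, so the first column of $\widetilde A(f)$ lies outside the column space of $A(f)$ except at isolated frequencies. ∎

## Appendix C. Derivation of the bounds for a finite band

### A. Proof of Theorem 2(a)

Take a grid of bins of density $D=\tau+\mu+\eta/2$. All but countably many offsets give such a grid. Let the columns $h_i$ of $H$ be $M-K$ independent blocking filters of length less than $D-\tau$. Let $Z_\delta$ be the set of frequencies at which the smallest singular value of $H(f)$ is below $\delta$.

First, the measure of $Z_\delta$ in a unit interval tends to zero with $\delta$, uniformly in the position of the interval. Indeed, a fixed nonzero maximal minor of $H$ has modulus at most $C\delta$ on $Z_\delta$. Its frequency translates lie in a compact set of nonzero sums, namely those with the same delays and coefficient moduli. If the claim failed, a limit of translates would vanish on a set of positive measure, which is impossible.

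The Plancherel–Pólya inequality gives $\sum_{k\in\mathbb Z}\max_{[k,k+1]}\|b\|^2\le C\|b\|_{L^2}^2$ on $\mathcal B_\tau$. We may therefore fix $\delta$ such that $\int_{Z_\delta}\|b\|^2\le(\epsilon/2)\|b\|_{L^2}^2$. Outside $Z_\delta$, we have $\|P^\perp b\|\le\|H^Tb\|/\delta$ almost everywhere.

Each $g=h_i^Tb$ is oversampled by the grid. So $g(f)=\sum_rg(f_r)\chi(f-f_r)$ for a Schwartz function $\chi$ independent of $b$ and of the offset. Also,

$$\sum_r|g(f_r)|^2=D\|g\|_{L^2}^2\le C\|b\|_{L^2}^2.$$

The Cauchy–Schwarz inequality gives $|g(f)|^2\le C\sum_r|g(f_r)|^2|\chi(f-f_r)|$. Integrating over $I$, we get for any margin $\Delta$

$$\int_I|g|^2\le C\sum_{\operatorname{dist}(f_r,I)\le\Delta}|g(f_r)|^2+C\|b\|_{L^2}^2\int_{|f|>\Delta}|\chi|.$$

Finally, $|g(f_r)|\le C\|P^\perp(f_r)b(f_r)\|$. Summing over $i$ and taking a large fixed $\Delta$ yields (1). The number of bins used is at most $D(B+2\Delta)+1$, which is at most $(\tau+\mu+\eta)B$ for large $B$. ∎

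### B. Proof of Theorem 2(b)

Choose positive $\theta'$ and $\theta$ with $\tau+\mu-\eta<\theta'<\theta<\tau+\mu$. Take $\mathcal U$ and $\Gamma$ from Lemma 2, and let $J=(-\tau/2,\tau/2)$. Let $\psi(b)$ be a fixed entry of (9) at which $\omega_{\mathcal U}$ is nonzero. Since it is a minor of $[A,b]$, it is defined for any vector function $b$, and

$$|\psi(b)(f)|\le C\|P^\perp(f)b(f)\|.\tag{12}$$

We first convert the dimension count into a measure. Define

$$\Omega\equiv\{t_-(\psi(b)):\ b\in(\mathcal U\setminus\mathcal V)\cap\mathcal E^M\text{ with delays in }J\}.$$

This set is bounded. It is open, because $b$ can be delayed slightly in either direction.

A finite-dimensional subspace of $\mathcal E$ has as many distinct earliest delays as its dimension. For any real $s$, apply Lemma 2 to the interval $J-s$ and multiply the resulting vectors by $z^s$. Together with (F2), this gives

$$\liminf_{N\to\infty}\frac{\#\big(\Omega\cap(s+\Gamma_N)\big)}{\nu_N}\ge\theta.$$

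The average of this quotient over $s\in[0,g_0)$ is exactly $|\Omega|$. By Fatou's lemma, $|\Omega|\ge\theta$.

Take a compact subset of $\Omega$ of measure greater than $\theta'$. Cover it by finitely many intervals, each obtained by delaying a single vector. After removing overlaps and normalizing, we have disjoint intervals $J_1,\dots,J_L$ of total length greater than $\theta'$, and vectors $b_l\in\mathcal U\cap\mathcal E^M$, such that:

- $z^tb_l$ has delays in $J$ for every $t\in J_l$;
- $\psi(b_l)$ equals $1$ plus terms with positive delays.

Let $\Sigma\equiv\bigcup_lJ_l$. For $\xi\in L^2(\Sigma)$, let $\xi_l$ be its restriction to $J_l$, and put

$$b(f)\equiv\sum_lb_l(f)\,\widehat\xi_l(f).$$

Then $b\in\mathcal B_\tau$ and $\|b\|_{L^2}\le C\|\xi\|_{L^2}$.

The inverse Fourier transform of $\psi(b)$, restricted to $\Sigma$, has the form $\xi+T\xi$ for a bounded operator $T$. This operator delays the start of any function by at least a fixed positive amount. Since $\Sigma$ is bounded, $T$ is nilpotent, and the identity plus $T$ has a bounded inverse. Hence

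$$\|\psi(b)\|_{L^2}^2\ge c_1\|\xi\|_{L^2}^2\tag{13}$$

for some $c_1>0$ independent of the band and the bins.

We now use the following fact from [16]. For fixed $0<\delta<1$, the space $L^2(J_l)$ has a subspace of dimension $|J_l|B+O(\log B)$ whose elements have at most a fraction $\delta$ of their spectral energy outside $I$. The direct sum of these subspaces has dimension greater than $\theta'B$ for large $B$. On it,

$$\int_{\mathbb R\setminus I}|\psi(b)|^2\le C\delta\|\xi\|_{L^2}^2,$$

because the $\psi(b_l)$ are bounded functions. Fix $\delta$ with $C\delta\le c_1/2$.

By (9), each bin imposes only one linear condition on $\xi$, namely

$$\sum_l\varphi(b_l)(f_r)\,\widehat\xi_l(f_r)=0.$$

Since $R<\theta'B$, some nonzero $\xi$ in the direct sum satisfies all of them. The corresponding $b$ is nonzero by (13), and $P^\perp(f_r)b(f_r)=0$ at every bin. From (12) and (13),

$$\int_I\|P^\perp b\|^2\ge c\int_I|\psi(b)|^2\ge\frac{c\,c_1}{2}\|\xi\|_{L^2}^2.$$

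The bound $\|b\|_{L^2}\le C\|\xi\|_{L^2}$ completes the proof. ∎
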